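# How Many Times Can a Point Cloud Be Locally Regularized? A Sharp Cutoff for Iterated Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing each point of a noisy manifold sample by the mean of its neighbors within distance $r$ improves the estimation of the hidden distances. We determine what happens when this step is repeated. On a closed manifold of dimension $m\ge2$, errors are amplified at an exponential rate $\rho_m$ that depends only on $m$ and is given by the maximum of a Bessel function. For surfaces, $\rho_2\approx1.973$. When sampling error dominates the noise, local distances are recovered if and only if the number of steps stays below
$$\frac{\frac12\log(nr^m)+\frac14\log\log(nr^m)}{\log\rho_m}$$
by a diverging amount, and no later iterate recovers them. When the noise dominates, an explicit noise law of size $\sigma$ moves the cutoff to $\log(r^2/\sigma^2)/\log\rho_m$. The averaging map is discontinuous, and the main step of the proof is to justify its linearization until the perturbation reaches order one.

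## 1. Introduction

### 1.1. Aim and Background

García Trillos, Sanz-Alonso and Yang [GSY] proved that one round of local averaging reduces the error in the distances between nearby data points from order $\sigma$, the size of the noise, to order $\sigma^{3/2}$. They mention that the averaging could be iterated. We ask how many iterations the hidden geometry can survive.

One round at radius $r$ moves a smooth distribution on a manifold by $O(r^2)$, which suggests that polynomially many rounds are harmless. This is false. Sampling and noise create small ripples with wavelength comparable to $r$, and averaging amplifies them. We show that:

1. The amplification has a universal rate $\rho_m$, independent of the curvature, the density and the ambient dimension.
2. Consistency of the local distances is lost within a bounded window around an explicit logarithmic time, and the loss is permanent.

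### 1.2. Framework

We observe $y_i=x_i+z_i\in\mathbb R^d$, $i=1,\dots,n$, where the hidden points $x_i$ lie on a manifold $\mathcal M$. Set $y_i^0=y_i$ and
$$y_i^{t+1}:=\operatorname{mean}\{y_j^t:\ |y_j^t-y_i^t|<r\}.\tag{1.1}$$
Thus $y^1$ is the regularized cloud of [GSY]. We compare $\delta_t(i,j):=|y_i^t-y_j^t|$ with $\delta_{\mathcal X}(i,j):=|x_i-x_j|$.

Each point initially has on the order of $N:=nr^m$ neighbors. The mean error in the local distances, in units of $r$, is therefore measured by
$$D_t:=\frac1{nN}\sum_{i,j}\frac{\big|\min\{\delta_t(i,j),r\}-\min\{\delta_{\mathcal X}(i,j),r\}\big|}{r}.$$

Let $B(|\xi|)$ be the Fourier transform of the uniform distribution on the unit ball of $\mathbb R^m$. With $J$ denoting Bessel functions, define
$$G(q):=-qB'(q)=2^{m/2}\,\Gamma(\tfrac m2+1)\,q^{1-m/2}J_{m/2+1}(q),\qquad \rho=\rho_m:=1+\max_{q>0}G(q).$$
For example, $\rho_2=1+2\max J_2\approx1.973$ and $\rho_3\approx1.920$.

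### 1.3. Main results

**Assumption 1.** $\mathcal M\subset\mathbb R^d$ is a smooth compact submanifold without boundary, of dimension $m\ge2$.

**Assumption 2.** The pairs $(x_i,z_i)$ are i.i.d., and $x_i$ has a smooth positive density $p$ on $\mathcal M$. Given $x_i$, the noise $z_i$ is centered, normal to $\mathcal M$ at $x_i$, and bounded by $\sigma$. Its law is otherwise arbitrary and may depend on $n$.

**Assumption 3.** For a fixed $\beta>0$ we have $r\le n^{-\beta}$, $N\ge n^{\beta}$ and $\sigma/r\le n^{-\beta}$.

These assumptions hold throughout, and $n$ is large. Constants $c,C$ depend only on $\mathcal M,p,d,\beta$. The two sources of error have sizes
$$\tau:=\sqrt{\frac{\log n}{N}},\qquad \zeta:=\sigma+\frac{\sigma^2}{r^2}.$$

**Theorem 1.** *Let $E_t:=\rho^t(t^{-1/4}\tau+t^{m/2}\zeta)$. With probability at least $1-n^{-2}$, for all $t\ge1$ with $E_t\le c$ and all $i,j$,*
$$|\delta_t(i,j)-\delta_{\mathcal X}(i,j)|\le C\big(rE_t+tr^2\,\delta_{\mathcal X}(i,j)\big).$$

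**Remark 1.** For $t=1$, $\tau\le r^2$ and nearby points, this is the bound $r^3+r\sigma+\sigma^2/r$ of [GSY]. Their spectral theorem uses the regularized cloud only through a bound $\eta$ on the errors in short distances. Under its hypotheses, it therefore extends to the $\varepsilon$-graph on $y^t$ with $\eta=C(rE_t+tr^2\varepsilon)$.

The second theorem shows that the rate $\rho$ is attained by each source of error.

**Theorem 2.** *Consider either of the following cases.*

*(a) $\zeta\le n^{-\beta}N^{-1/2}$, with any noise law. Set*
$$a_t:=\rho^t\,t^{-1/4}N^{-1/2},\qquad t_*:=\frac{\frac12\log N+\frac14\log\log N}{\log\rho}.$$

*(b) $\sigma\ge r^2$ and $N^{-1/2}\le n^{-\beta}\sigma^2/r^2$, with the noise law of Section 4.2. Set*
$$a_t:=\rho^t\,\frac{\sigma^2}{r^2},\qquad t_*:=\frac{\log(r^2/\sigma^2)}{\log\rho}.$$

*Then the following hold.*

*(i) If $t\ge1$ and $a_t\le c$, and in case (a) also $t\ge C\log\log n$, then*
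$$c\,a_t-Ctr^2\le\mathbb E D_t\le C(a_t+tr^2).$$

*(ii) For every $\delta>0$ there is $c_\delta>0$ such that, for large $n$ and with probability at least $1-\delta$, we have $D_t\ge c_\delta$ simultaneously for all $t$ with $a_t\ge\delta$.*

*(iii) For any sequence $t_n\ge1$, $D_{t_n}\to0$ in probability if and only if $t_*-t_n\to+\infty$.*

**Remark 2.** Case (a) includes noiseless data. On a surface, at a given radius, one additional round costs almost four times as many samples. Case (b) includes the choice $r=\sqrt\sigma$ of [GSY]. There the mean distance error is of exact order $\rho^t\sigma^{3/2}$, from a bounded number of steps until shortly before the cutoff. Iteration thus cannot improve the exponent $3/2$ uniformly over noise laws.

### 1.4. Related and Future Work

The iteration (1.1) is blurring mean shift with a flat kernel [FH, C], and also the Hegselmann–Krause model of opinion dynamics [HK]. Much of its theory concerns convergence and termination as $t\to\infty$ [M, YT]. We borrow from that literature the monotone energy used in Section 4.3. Iterative manifold denoising is studied in [HM, WC]. Shen et al. [S+] analyze two rounds of averaging with fresh samples, so the feedback responsible for our cutoff is absent there.

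The closest earlier results concern the onset of clustering. Garnier, Papanicolaou and Yang [GPY] use a linear stability analysis of a one-dimensional mean-field opinion model to predict a dominant wavelength and a logarithmic onset time. That mechanism is the one at work here. Bruno, Pasqualotto and Agazzi [BPA] treat the nonlinear stage rigorously for a fixed smooth interaction on a sphere, in continuous time. The general passage from linear to nonlinear instability follows [GS, G].

Those nonlinear arguments rely on an expansion of the dynamics with a small remainder. Here the interaction is discontinuous, and the remainder can be as large as the linear term in the uniform norm. We control it using the smoothing properties of spherical averages, a tool familiar from distance problems in geometric measure theory [EIT]. To our knowledge, Theorem 2 gives the first rigorous sharp onset time for (1.1) from random data.

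We do not treat curves, where spherical averages do not smooth. We also do not claim that the low eigenvalues become inconsistent at $t_*$ when $\varepsilon\gg r$.

### 1.5. Outline

Section 2 linearizes one step. Section 3 propagates the linearization over logarithmically many steps. Section 4 proves the two theorems. The Appendix constructs the smooth flow around which we linearize.

## 2. Linearization of One Step

### 2.1. Geometric Preliminaries

We write $\lesssim$ for inequality up to a constant. The symbol $\omega$ denotes a quantity bounded by $n^{-c}$, where $c>0$ may decrease from line to line. It absorbs powers of $\log n$, and $r,\tau,\zeta,\sigma/r$ are all $O(\omega)$. Except in the energy argument of Section 4.3, times are at most $t_{\max}:=\lceil\log n/\log\rho\rceil$. This range contains every $t$ with $E_t\le1$ or $a_t\le1$.

For an embedding $\Phi:\mathcal M\to\mathbb R^d$, the population version of (1.1) is
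$$\mathcal T\Phi(x):=\mathbb E\big[\Phi(x_1)\ \big|\ |\Phi(x_1)-\Phi(x)|<r\big].$$
The following lemma is proved in the Appendix.

**Lemma 1.** *There are deterministic embeddings $\Phi_t$, $0\le t\le t_{\max}+1$, such that $\|\Phi_t-\mathrm{id}\|_{C^k}\le C_ktr^2$ for every $k$, and $\|\Phi_{t+1}-\mathcal T\Phi_t\|_\infty\le r/n$.*

**From here to the end of Section 4, lengths are measured in units of $r$.** The numbers $r$ and $\sigma$ keep their original values. Thus the averaging radius is $1$, the noise is bounded by $\sigma/r$, and both the second fundamental form and $\nabla p$ are $O(r)$. Put
$$\mu:=p\,d\mathrm{vol},\qquad \nu:=\frac1N\sum_i\delta_{x_i},$$
so that $\mathbb E\nu=\mu$ has total mass $r^{-m}$. Lemma 1 gives
$$|\Phi_t(x)-x|\lesssim tr,\qquad|\Phi_t(x)-\Phi_t(x')-(x-x')|\lesssim tr^2|x-x'|.\tag{2.1}$$
We study the deviation from this flow:
$$P_i^t:=\Phi_t(x_i),\qquad u_i^t:=y_i^t-P_i^t.$$
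For a field $u=(u_i)$, set $\|u\|_\infty:=\max_i|u_i|$ and
$$\|u\|_1:=\sup_{o\in\mathcal M}\frac1N\sum_{|x_i-o|<1}|u_i|.$$

Let $\Pi_o$ be the orthogonal projection onto $T_o\mathcal M$. An orthonormal frame at $o$ identifies $\mathbb R^d$ with $\mathbb R^m\times\mathbb R^{d-m}$. We use the chart $\pi_ox:=\Pi_o(x-o)$ on the part of $\mathcal M$ within distance $2\log^2n$ of $o$. In this chart, differences of points, tangent projections and the density agree with their flat, constant counterparts up to $O(\omega)$. For $\psi:\mathbb R^m\to\mathbb R^d$ supported in $\{|v|\le\log^2n\}$, define
$$\langle\psi,u\rangle_o:=\frac1N\sum_i\psi(\pi_ox_i)\cdot u_i,\qquad \|\psi\|_*:=\sum_Q\|\psi\|_{C^1(Q)}.$$
The first sum runs over the points in the chart, and the second over unit lattice cubes.

### 2.2. Bounding Sampling Error

"With high probability" means with probability at least $1-n^{-A}$, for any prescribed constant $A$. We use polynomially many such events. Their intersection $\Omega$ has probability at least $1-n^{-10}$, and we work on it.

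Consider the subsets of $\mathcal M$ defined by a bounded number of inequalities of degree at most two in $(x,\Phi_s(x),\Phi_t(x))$. For each $s,t$ they form a class of bounded VC dimension. The relative deviation inequalities [BBL, Theorem 5.1] give, with high probability and for all such sets $U$,
$$|\nu(U)-\mu(U)|\lesssim\tau\sqrt{\mu(U)}+\tau^2.\tag{2.2}$$
In particular, $\nu(U)\lesssim\mu(U)+\tau^2$. Integrating over level sets extends (2.2) to integrals over $U$ of affine functions of the same variables, with their supremum on $U$ as a factor.

Apply (2.2) to chart cubes of side $l_0:=\tau^{1/(m+1)}$. For every $o$ and every $g$ supported in $\{|v|\le\log^2n\}$, this gives
$$\Big|\int g\circ\pi_o\,d\nu-p(o)\int g\Big|\lesssim\omega\|g\|_\infty+(\log n)^{2m}\sup_{|v-v'|\le Cl_0}|g(v)-g(v')|.\tag{2.3}$$

We also need to sample kernels that vary on scales much smaller than $l_0$.

**Lemma 2.** *Let $\eta\ge\tau^2$. Let $Q$ be a deterministic kernel with $|Q|\lesssim1$, whose rows and columns have squared $L^2(\mu)$ norm $O(\eta)$. Let $\|Q\|$ be its operator norm on $L^2(\mu)$. With high probability, the matrix $N^{-1}(Q(x_i,x_j))_{i,j}$ has norm $O(\|Q\|+\tau\sqrt\eta\log n)$.*

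*Proof.* We use the following consequence of [O, Lemma 1]. If $V_1,\dots,V_k$, $k\le n$, are i.i.d. vectors in a separable Hilbert space with $|V_j|^2\le b$, then with high probability
$$\Big\|\sum_jV_j\otimes V_j\Big\|\lesssim k\|\mathbb EV_1\otimes V_1\|+b\log n.$$

Let $I,I'$ be disjoint index sets of size at most $k$. Taking $V_j=Q(\cdot,x_j)$, $j\in I'$, shows that the map $(c_j)\mapsto\sum c_jQ(\cdot,x_j)$ into $L^2(\mu)$ has squared norm $O(kr^m\|Q\|^2+\eta\log n)$.

Now condition on these $x_j$ and take $V_i=(Q(x_i,x_j))_{j\in I'}$, $i\in I$. By Bernstein's inequality, $|V_i|^2\lesssim N\eta$ with high probability. Truncating at that level only decreases $\mathbb EV_i\otimes V_i$. Hence the $I\times I'$ block of $(Q(x_i,x_j))$ has squared norm at most a constant times
$$kr^m\big(kr^m\|Q\|^2+\eta\log n\big)+N\eta\log n.$$
After division by $N$, its norm is $O(\frac kn\|Q\|+\tau\sqrt\eta)$.

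Repeated bisection of the index set divides the off-diagonal entries into $O(\log n)$ levels. The blocks at level $l$ have size $O(2^{-l}n)$ and share no rows or columns. Summing over levels gives the claim, since the diagonal contributes $O(1/N)$. ∎

### 2.3. Decomposition of One Step

Let $\chi(w):=\mathbf 1\{|w|<1\}$ and $K(w):=w\chi(w)$, and let $\alpha_m$ be the volume of the unit ball of $\mathbb R^m$. Define
$$f_i:=\frac1{\alpha_mp(x_i)}\int K(x-x_i)\,d(\nu-\mu)(x).$$
By (2.2), $\|f\|_\infty\lesssim\tau$.

For the rest of Section 2, fix $t$ and $\eta\in[\tau,c]$. Let $u$ be **any** field with $\|u\|_\infty\le\eta$; it may depend on the sample. Put $\tilde y_i:=P_i^t+u_i$, apply one step of (1.1) to $\tilde y$, and write the result as $P_i^{t+1}+u_i'$. The effect on point $i$ of displacing the other points is described by
$$W_i:=\frac1{\alpha_mp(x_i)N}\sum_j\big[K(\tilde y_j-\tilde y_i)-K(P_j^t-\tilde y_i)\big].$$

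**Proposition 1.** *We have*
$$u_i'=\Pi_{x_i}u_i+f_i+W_i+O\big(\eta(\eta+\omega)\big).\tag{2.4}$$
*The first step applied to the noisy data satisfies*
$$u_i^1=f_i+O(\zeta+\tau\omega).\tag{2.5}$$

*Proof.* Set
$$\mathcal N:=\int K(\Phi_t(x)-\tilde y_i)\,d\mu=O(\eta+\omega),\qquad \mathcal D:=\int\chi(\Phi_t(x)-\tilde y_i)\,d\mu=\alpha_mp(x_i)+O(\eta+\omega).$$
The population mean $\tilde y_i+\mathcal N/\mathcal D$ has bounded $C^2$ norm as a function of $u_i$, as polar coordinates show. It differs in $C^1$ by $O(\omega)$ from its value for a plane of constant density, which is $P_i^t+\Pi_{x_i}u_i$. At $u_i=0$ it equals $P_i^{t+1}+O(1/n)$. Hence
$$\tilde y_i+\mathcal N/\mathcal D=P_i^{t+1}+\Pi_{x_i}u_i+O(\eta(\eta+\omega)).$$

By (2.1), the arguments $\Phi_t(x)-\tilde y_i$ and $x-x_i$ differ by $O(\eta+\omega)$ on the relevant region. Applying (2.2) to the intersection and the symmetric difference of the two balls gives
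$$\int K(\Phi_t(x)-\tilde y_i)\,d(\nu-\mu)=\alpha_mp(x_i)f_i+O(\tau\sqrt{\eta+\omega}).$$
This error is $O(\eta\omega)$ because $\eta\ge\tau$.

Only points in a shell of thickness $O(\eta)$ can enter or leave the ball. So $W_i=O(\eta)$, and the empirical mean shift is
$$\frac{\mathcal N+\alpha_mp(x_i)(f_i+W_i)+O(\eta\omega)}{\mathcal D+O(\eta)}.$$
Expanding the quotient proves (2.4).

For (2.5), normality of the noise gives $\big||y_i-y_j|^2-|x_i-x_j|^2\big|\lesssim\zeta$ when $|x_i-x_j|\le2$. The noisy and clean neighborhoods thus differ by $\nu$-mass $O(\zeta+\tau^2)$. By Hoeffding's inequality, conditionally on the hidden points, the mean of the $z_j$ over each clean neighborhood is $O(\tau\sigma/r)$ with high probability. It remains to apply (2.4) with $t=0$, $u=0$ and $\eta=\tau$. ∎

### 2.4. Bounding the Interaction Term

We first bound $W$ pointwise. For a nonnegative field $g$, define its shell average
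$$(S^t_lg)_i:=\frac1{lN}\sum_{j:\ ||P_j^t-P_i^t|-1|\le l}g_j.$$
By (2.2), $S_l^t1\lesssim1$ for $\tau\le l\le c$.

**Lemma 3.** *Fix $b\in(0,1)$. For large $n$:*

*(i) $|W|\lesssim\|u\|_1+b\eta+b^{-1}S^t_{2\eta}|u|$ pointwise.*

*(ii) If $\tau\le l,l'\le c_b$, then $\|S^t_lS^s_{l'}g\|_\infty\le Cb\|g\|_\infty+C_b\|g\|_1$.*

*Proof.* (i) Only indices with $|x_j-x_i|\le2$ contribute. Each summand of $W_i$ is bounded by a constant times
$$|u_j|+\mathbf 1\big\{\big||P_j^t-\tilde y_i|-1\big|\le|u_j|\big\}.$$
The indices counted by the indicator with $|u_j|\le b\eta$ have $\nu$-mass $O(b\eta+\tau^2)$. The others lie in the shell of half-width $2\eta$ around $P_i^t$, and for them the indicator is at most $|u_j|/(b\eta)$.

(ii) The left side at $i$ is a sum over pairs $(j,k)$, with $j$ in the shell of $i$ and $k$ in the shell of $j$. Suppose first that $x_k$ is within $b$ of $x_i$ or of $2x_j-x_i$. For fixed $j$, such $k$ have $\nu$-mass $O(b^{m-1}l'+\tau^2)$. Since $m\ge2$, they contribute $O(b\|g\|_\infty)$.

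For the remaining pairs, fix $k$ instead. Then $x_j$ lies in a set on which
$$\big||\Phi_t(x)-P_i^t|-1\big|\le l,\qquad\big||\Phi_s(x)-P_k^s|-1\big|\le l',$$
and on which the sum and difference of $x-x_i$ and $x-x_k$ both have length at least $b$. The gradients of the two distance functions are therefore transversal, with the sine of their angle at least $cb$. On each of $C_b$ small balls covering this set, the two functions can be completed to a coordinate system. The set thus has $\mu$-measure at most $C_bll'$. The same bound holds for $\nu$, since $ll'\ge\tau^2$. Summing over $k$ gives $C_b\|g\|_1$. ∎

Next we linearize $W$ in the mean. Let $K_h(w)$ be the average of $w\mathbf 1\{|w|<R\}$ over $R\in[1-h,1+h]$, against a fixed smooth bump rescaled to this interval. Define
$$(A_hu)_i:=\frac1{\alpha_mp(x_i)N}\sum_jDK_h(x_j-x_i)\,u_j,\qquad\gamma:=\frac1{6d+3}.$$

**Proposition 2.** *For every dyadic $h\in[\eta,c]$,*
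$$\|W-A_hu\|_1\lesssim\eta\,(h^\gamma+\omega h^{-2}).$$

*Proof. Step 1: regularity with respect to constant shifts.* For $a=(w,R)$ near $(0,1)\in\mathbb R^d\times\mathbb R$, consider the $\mathbb R^{d+1}$-valued kernel
$$\mathcal K_a(x,x'):=(V,1)\,\mathbf 1\{|V|<R\},\qquad V:=\Phi_t(x')-\Phi_t(x)+w.$$
We claim that $a\mapsto\mathcal K_a$ is $C^{1,1/3}$ in operator norm on $L^2(\mu)$, uniformly in $n$ and $t$.

Its first derivatives involve the kernel $\mathbf 1\{|V|<R\}$, which is Lipschitz in $a$ by Schur's test. They also involve operators $\mathcal S_a$ whose kernel is a smooth amplitude times the Dirac measure $\delta(\Theta_a)$, where $\Theta_a:=|V|-R$. By a partition of unity, it suffices to treat these in charts of unit size.

We use the Phong–Stein estimate [St, Chapter XI, §3]. If
$$\det\begin{pmatrix}0&\nabla_x\Theta\\ \nabla_{x'}\Theta&\nabla^2_{xx'}\Theta\end{pmatrix}\ne0\quad\text{on }\{\Theta=0\},$$
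then such an operator, with compactly supported amplitude, maps $L^2$ to $H^{(m-1)/2}$. The bound is uniform given the support, a lower bound on the absolute value of the determinant, and bounds on finitely many derivatives. Our $\Theta_a$ is a small smooth perturbation of $|v-v'|-1$, which satisfies the condition. Thus $\mathcal S_a:L^2\to H^{1/2}$ is uniformly bounded.

In polar coordinates, $\partial_a\mathcal S_a^*g$ is an average of $g$ and $\nabla g$ over the corresponding hypersurfaces. So $\mathcal S_a-\mathcal S_{a'}:L^2\to H^{-1}$ has norm $O(|a-a'|)$. Interpolation gives the norm $O(|a-a'|^{1/3})$ on $L^2$, proving the claim.

*Step 2: sampling.* Let $\mathcal D_h$ be the average of $\partial_a\mathcal K_{(0,R)}$ over $R$, against the bump that defines $K_h$. It is a smooth kernel with $\int|\mathcal D_h(x_i,\cdot)|\,d\nu\lesssim1$. For $a,a'$ within $C\eta$ of $(0,1)$, Step 1 shows that
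$$Q_{a,a'}:=\mathcal K_a-\mathcal K_{a'}-\mathcal D_h\,(a-a')$$
has operator norm $O(\eta h^{1/3})$. It is bounded, and its rows and columns have $L^1(\mu)$ norm $O(\eta)$. By Lemma 2, its sampled matrix has norm
$$O\big(\eta(h^{1/3}+\omega)\big).\tag{2.6}$$

*Step 3: arbitrary displacements.* We may take $\eta$ dyadic. Let $\kappa:=h^\gamma$, and round each $u_i$ to a point $\bar u_i$ of a fixed $\kappa\eta$-net of the ball of radius $\eta$. The net has $O(\kappa^{-d})$ points. All kernels used below therefore belong to a deterministic family of polynomial size, and (2.6) holds for all of them on $\Omega$.

After rounding, the summand of $W_i$ is the vector component of
$$\big(\mathcal K_{(\bar u_j-\bar u_i,1)}-\mathcal K_{(-\bar u_i,1)}\big)(x_i,x_j).$$
This equals $DK_h(P_j^t-P_i^t)\bar u_j$ plus a component of a kernel $Q_{a,a'}$.

The rounding error is bounded by a constant times $\kappa\eta$ plus two shell indicators. These are the scalar components of $\mathcal K_{(w,1+3\kappa\eta)}-\mathcal K_{(w,1-3\kappa\eta)}$, for $w=\bar u_j-\bar u_i$ and $w=-\bar u_i$. Each equals a component of some $Q_{a,a'}$ plus $O(\kappa\eta|\mathcal D_h|)$.

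Group the indices $(i,j)$ according to $(\bar u_i,\bar u_j)$. Within a group the kernels $Q_{a,a'}$ are fixed. Apply their sampled matrices to the indicator of the relevant indices $j$ within distance $3$ of a given center. This indicator has bounded $L^2(\nu)$ norm, so by Cauchy–Schwarz each group contributes at most (2.6) to the norm $\|\cdot\|_1$.

Finally, replacing $\bar u$ by $u$ in the linear term costs $O(\kappa\eta)$, and replacing $P^t$ by $x$ costs $O(\eta\omega h^{-2})$. Altogether,
$$\|W-A_hu\|_1\lesssim\eta\big(\kappa+\kappa^{-2d}(h^{1/3}+\omega)+\omega h^{-2}\big).$$
The choice of $\kappa$ gives the result. ∎

### 2.5. The Linearized Operator

Let $L$ be the Fourier multiplier on fields $\psi=(\psi^\top,\psi^\perp):\mathbb R^m\to\mathbb R^m\times\mathbb R^{d-m}$ given by
$$\widehat{L\psi}(\xi):=\Big(\hat\psi^\top+G(|\xi|)\frac{\xi\,(\xi\cdot\hat\psi^\top)}{|\xi|^2},\ \ B(|\xi|)\,\hat\psi^\perp\Big).$$
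On $\mathbb R^m$ we have $\alpha_m^{-1}\hat K(\xi)=-iG(|\xi|)\xi/|\xi|^2$. It follows that
$$L\psi=(\psi^\top,0)+\lim_{h\to0}\alpha_m^{-1}DK_h*\psi.$$
The error at level $h$ is $O(h)$ times the local $C^1$ norm of $\psi$. The operator $L$ is symmetric and enlarges supports by at most $1$.

**Lemma 4.** *The maximum of $|G|$ is attained at a unique point $q_m>0$. There $G(q_m)=\rho-1>0$, $G''(q_m)<0$ and $B(q_m)>0$.*

*Proof.* The successive maxima of $|J_{m/2+1}|$ decrease [W, §15.31], and $q^{1-m/2}$ is nonincreasing. So the maximum of $|G|$ occurs before the first positive zero. If $j_k$ are the positive zeros of $J_{m/2+1}$, then
$$G(q)=\frac{q^2}{m+2}\prod_k\Big(1-\frac{q^2}{j_k^2}\Big),$$
so $(\log G)''<0$ on that interval. This gives uniqueness and nondegeneracy. Bessel's equation gives $G'=qB-mG/q$, whence $B(q_m)=mG(q_m)/q_m^2>0$. ∎

Thus $L$ has norm $\rho$ on every $L^2$ Sobolev space. For fixed $\psi\in C_c^\infty$, Sobolev embedding and Cauchy–Schwarz over the support give
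$$\|L^k\psi\|_*\le C_\psi\,\rho^k(1+k)^{m/2},\tag{2.7}$$
uniformly over translates of $\psi$.

**Proposition 3.** *For every $o\in\mathcal M$ and every smooth $\psi$ supported in $\{|v|\le\frac12\log^2n\}$,*
$$\langle\psi,u'\rangle_o=\langle L\psi,u\rangle_o+\langle\psi,f\rangle_o+O\big(\eta(\eta^\gamma+\omega)\|\psi\|_*\big).$$

*Proof.* In $\langle\psi,A_hu\rangle_o$, sum over $i$ first. The matrix $DK_h$ is even and symmetric. By (2.3), the coefficient of $u_j/N$ is
$$\alpha_m^{-1}(DK_h*\psi)(\pi_ox_j)+O(\omega h^{-2}\|\psi\|_*).$$
Combine this with Propositions 1 and 2. Take $h$ of order $\eta+n^{-c}$, with $c$ small enough that $\omega h^{-2}$ is still bounded by a negative power of $n$. ∎

## 3. From One Step to Many

Iterating Proposition 3 without its error term would give $\langle\psi,u^t\rangle_o$ the value
$$\ell_t(\psi,o):=\langle L^{t-1}\psi,u^1\rangle_o+\sum_{k=0}^{t-2}\langle L^k\psi,f\rangle_o.$$
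We now show that this prediction is accurate wherever it is small. The statement is local because some regions become nonlinear before typical ones do.

Fix $\rho_0\in(1,\rho)$ so close to $\rho$ that $\rho_0^{1+\gamma}>\rho$, and that $(\rho/\rho_0)^{t_{\max}}$ times the $\omega$ of Proposition 3 is bounded by a negative power of $n$. Let $\Psi$ be the set of rows of $DK_h$, restricted to $\mathbb R^m$, where $h$ is a small dyadic constant chosen below. Define
$$X(o,T):=\rho_0^{T-1}(\tau+\zeta)+\max_{1\le s\le T}\rho_0^{T-s}\ \max_{\psi\in\Psi}\ \sup_{|v|\le5(T-s)}\big|\ell_s(\psi(\cdot-v),o)\big|.$$

**Proposition 4.** *There are constants $h,\Lambda,c_0$ such that the following holds on $\Omega$. Suppose $X:=X(o,T)\le c_0$, and let $I_s:=\{i:|x_i-o|\le5(T-s)+5\}$. Then*
$$|u_i^s|\le\eta_s:=\Lambda X\rho_0^{s-T}\qquad(1\le s\le T,\ i\in I_s).\tag{3.1}$$
*For each fixed smooth $\psi$ supported in $\{|v|\le2\}$,*
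$$\langle\psi,u^T\rangle_o=\ell_T(\psi,o)+O_\psi\big(X(X^\gamma+\omega)\big).\tag{3.2}$$
*Moreover, $|y_j^T-o|>3$ for all $j\notin I_T$.*

*Proof.* Estimate (3.1) holds at $s=1$ by (2.5), if $\Lambda$ is large. Assume it holds for $s\le t$. Unsubscripted constants below do not depend on $h,\Lambda,c_0$, or on the parameter $b$ introduced in Step 4.

*Step 1: localization.* Let $s\le t$ and $j\notin I_s$. Let $s'<s$ be the last time at which $j\in I_{s'}$, or $s'=0$ if there is none. At time $s'$ this point is within $1/4$ of $x_j$. It then moves by at most $1$ per step. Hence
$$|y_j^s-o|\ge5(T-s')-(s-s')-\tfrac14>5(T-s)+3.$$
So $j$ is not a neighbor at time $s$ of any $i\in I_{s+1}$.

Consequently $u^{s+1}$ on $I_{s+1}$ can be computed from the truncated field $\tilde u^s:=u^s\mathbf 1_{I_s}$. Section 2 applies to this field with $\eta=\eta_s$.

*Step 2: test functions.* Let $s\le t$, and translate $\psi$ by at most $5(T-s)$. Then $L^{s-s'}\psi$ only involves indices in $I_{s'}$. Iterating Proposition 3 and using (2.7),
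$$\begin{aligned}|\langle\psi,u^s\rangle_o-\ell_s(\psi,o)|&\le C_\psi\sum_{k=1}^{s-1}\rho^kk^{m/2}\,\eta_{s-k}(\eta_{s-k}^\gamma+\omega)\\&\le C_\psi\,\eta_s(\eta_s^\gamma+\omega).\end{aligned}\tag{3.3}$$
The last inequality uses both conditions on $\rho_0$. If $t=T$, all conclusions follow. Assume now that $t<T$.

*Step 3: local means.* Define $g^0:=|\tilde u^1|$ and, for $s\ge1$,
$$g_i^s:=|u_i^{s+1}-\Pi_{x_i}u_i^s|\,\mathbf 1_{I_{s+1}}(i).$$
Then $|\tilde u^s|\le\sum_{s'<s}g^{s'}$ pointwise. Set
$$\theta:=\Lambda^{-1}+h^\gamma+C_h\big((\Lambda c_0)^\gamma+\omega\big).$$
By (2.5), $g^0\lesssim\theta\eta_1$.

For $i\in I_{s+1}$, the components of $\alpha_mp(x_i)(A_h\tilde u^s)_i$ equal $\langle\psi(\cdot-\pi_ox_i),u^s\rangle_o$, $\psi\in\Psi$, up to $O_h(\omega\eta_s)$. The definition of $X$ and (3.3) bound them by $C\theta\eta_s$. Propositions 1 and 2 then give $\|g^s\|_1\lesssim\theta\eta_s$. Since $\eta_s$ grows geometrically,
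$$\|\tilde u^s\|_1\lesssim\theta\eta_s\qquad(s\le t).\tag{3.4}$$

*Step 4: shell means.* By (2.4), (3.4) and Lemma 3(i), for fixed $b\in(0,1)$,
$$g^s\lesssim(\theta+b)\eta_s+b^{-1}S^s_{2\eta_s}|\tilde u^s|\qquad(1\le s\le t).\tag{3.5}$$
Apply $S^s_{2\eta_s}$ to this inequality at each earlier time $s'<s$, and use Lemma 3(ii) with $b^2$ in place of $b$. This gives $S^s_{2\eta_s}g^{s'}\lesssim(b+C_b\theta)\eta_{s'}$. Summing over $s'$ and including $g^0$,
$$S^s_{2\eta_s}|\tilde u^s|\lesssim(b+C_b\theta)\eta_s\qquad(s\le t).$$

*Step 5: the uniform bound.* Insert the last estimate in (3.5), now with $\sqrt b$ in place of $b$. We obtain $g^s\lesssim(\sqrt b+C_b\theta)\eta_s$ for $1\le s\le t$, and so
$$\|\tilde u^{t+1}\|_\infty\le C(\sqrt b+C_b\theta)\,\eta_t.$$
Choose $b$ small, then $h$ small and $\Lambda$ large, then $c_0$ small, and finally $n$ large. The right side is then at most $\eta_{t+1}$, which closes the induction. ∎

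## 4. Distance Approximation

### 4.1. Growth of the Sampling Error

We first simplify $\langle\psi,f\rangle_o$. By (2.2), within the chart we have $f_i=F(\pi_ox_i)+O(\tau\omega)$, where
$$F(v):=\frac1{\alpha_mp(o)}\int K(\pi_ox-v)\,d(\nu-\mu)(x).$$
The same estimate gives $|F|\lesssim\tau$, and $|F(v)-F(v')|\lesssim\tau|v-v'|^{1/2}+\tau^2$. By (2.3) and Fubini's theorem,
$$\langle\psi,f\rangle_o=\alpha_m^{-1}\int(K*\psi^\top)\circ\pi_o\,d(\nu-\mu)+O(\tau\omega\|\psi\|_*),$$
where the convolution includes a scalar product.

For fixed $\psi$ and its translates, summing a geometric series in Fourier space now gives
$$\ell_t(\psi,o)=\int g_t\circ\pi_o\,d(\nu-\mu)+\langle L^{t-1}\psi,u^1-f\rangle_o+O(\rho^t\tau\omega),\tag{4.1}$$
where
$$\hat g_t(\xi)=-i\big[(1+G(|\xi|))^t-1\big]\frac{\xi\cdot\hat\psi^\top(\xi)}{|\xi|^2}.$$
By (2.5) and (2.7), the middle term in (4.1) is $O(\rho^tt^{m/2}\zeta+\rho^t\tau\omega)$.

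Lemma 4 and Laplace's method at the sphere $|\xi|=q_m$ give
$$\|g_t\|_{L^2}\lesssim\rho^tt^{-1/4},\qquad\|g_t\|_\infty\lesssim\rho^t.\tag{4.2}$$
There is no singularity at the origin, since $G(q)=O(q^2)$. The first bound is two-sided if $\xi\cdot\hat\psi^\top$ does not vanish on that sphere.

**Proof of Theorem 1.** Take $o=x_i$ and condition on $x_i$. The contribution of $x_i$ itself to the integral in (4.1) is $O(\rho^t/N)$. By (4.2) and Bernstein's inequality, that integral is $O(\rho^tt^{-1/4}\tau)$ with high probability. A net of polynomial size extends the bound to all the translates in the definition of $X$.

Thus $|\ell_s|\lesssim E_s$ for all these test functions. Since $\rho_0^{t-s}E_s\lesssim E_t$ for $s\le t$, we obtain $X(x_i,t)\lesssim E_t$ for all $i$. If $E_t\le c$, Proposition 4 gives $\|u^t\|_\infty\lesssim E_t$. Combine this with (2.1) and return to the original units. ∎

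### 4.2. Growth of the Noise

We now define the noise law of case (b). Put $\bar\sigma:=\sigma/r$ and $R:=r^{-1/4}$. Choose a maximal $4R$-separated subset of $\mathcal M$, and call the balls of radius $2R$ around its points *patches*.

On the patch centered at $o'$, use the coordinates $v=\Pi_{o'}(x-o')$. Let $e(x)$ be the unit normal field obtained by projecting and normalizing a fixed normal vector at $o'$. With a fair random sign, set
$$z=\pm\bar\sigma\cos(q_mv_1/2)\,e(x).$$
Outside the patches set $z=0$. This law satisfies Assumption 2.

**Lemma 5.** *With high probability, every $x_i$ lying in a patch at distance more than $2$ from its boundary satisfies*
$$u_i^1=\tfrac14\bar\sigma^2q_mB(q_m)\sin(q_mv_1)\,e_1+O(\bar\sigma^2\omega),$$
*where $v$ is the coordinate vector of $x_i$ and $e_1$ is the first coordinate direction. Every $x_i$ at distance more than $2$ from all patches satisfies $u_i^1=O(\tau)$.*

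*Proof.* By Bernstein's inequality, conditionally on $(x_i,z_i)$, the point $y_i^1$ is within $O(\tau)=O(\bar\sigma^2\omega)$ of the population mean over the unit ball around $y_i$. This proves the second statement. For the first, the population mean is a smooth function of $\bar\sigma$ with bounded derivatives. We expand it to second order.

At $\bar\sigma=0$ it equals $P_i^1+O(1/n)$. At first order, the noise of the other points cancels by symmetry. Moving the center of the ball in the direction $e$ moves the boundary of the averaging region, in the unit tangent direction $\vartheta$, with speed $\frac12e\cdot\mathrm{II}(\vartheta,\vartheta)+O(r^2)$. Here $\mathrm{II}=O(r)$ is the second fundamental form. The leading term is even in $\vartheta$, and it is integrated against $\vartheta+O(r)$. The first derivative is therefore $O(r^2)$.

The second derivative equals its flat value up to $O(\omega)$. In the flat case, the boundary radius in direction $\vartheta$ is $1-\frac12|z(v+\vartheta)-z_i|^2+O(\bar\sigma^4)$. After averaging over the sign, the second-order term is
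$$-\frac{\bar\sigma^2}{2\alpha_m}\int_{S^{m-1}}\vartheta\cos^2\Big(\frac{q_m(v_1+\vartheta_1)}2\Big)\,d\vartheta=\tfrac14\bar\sigma^2q_mB(q_m)\sin(q_mv_1)\,e_1,$$
by the divergence theorem. The remaining errors are $O(\bar\sigma r^2+\bar\sigma^2\omega+\bar\sigma^3)$, which is $O(\bar\sigma^2\omega)$ because $\bar\sigma\ge r$. ∎

In case (b) we include this event in $\Omega$.

### 4.3. The Cutoff

Fix a smooth radial bump $\varphi\ge0$, not identically zero, supported in the ball of radius $\min\{1/10,1/q_m\}$. Then $\hat\varphi>0$ on $|\xi|=q_m$. Set $\psi_0:=(\nabla(\varphi*\varphi),0)$.

**Lemma 6.** *In both cases of Theorem 2,*
$$\mathbb E\big[X(x_i,T)^2\mathbf 1_\Omega\big]\lesssim(a_T+\rho_0^T\tau)^2.\tag{4.3}$$
*There is also a deterministic set $\mathcal O\subset\mathcal M$ with $\mu(\mathcal O)\gtrsim r^{-m}$ and the following property. For each $\delta>0$ there is $\lambda$ such that, if $\rho_0^T\tau\le a_T$ and $o\in\mathcal O$, the event*
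$$\mathcal G_o:=\Omega\cap\{X(o,T)\le\lambda a_T\}\cap\{|\ell_T(\psi_0,o)|\ge a_T/\lambda\}$$
*has probability at least $1-\delta$ for large $n$.*

*Proof.* In case (a), the last two terms of (4.1) are $O(\omega a_t)$. By (4.2), the first term has second moment $O(a_t^2)$. The same holds for its derivatives with respect to translation of $\psi$. Sobolev embedding on unit cubes then gives, for deterministic $o$ and also for $o=x_i$,
$$\mathbb E[X(o,T)^2\mathbf 1_\Omega]\lesssim\rho_0^{2T}\tau^2+\sum_{s\le T}\rho_0^{2(T-s)}(1+T-s)^ma_s^2\lesssim\rho_0^{2T}\tau^2+a_T^2.$$
For $\psi_0$, the first term of (4.1) is a sum of independent centered variables of size $O(\omega a_T)$, with total variance of exact order $a_T^2$. The Berry–Esseen theorem and Markov's inequality give the second claim with $\mathcal O=\mathcal M$.

In case (b) we have $\zeta\lesssim\bar\sigma^2$, and the terms of $\ell_t$ containing $f$ are $O(\omega a_t)$. Suppose the chart at $o$ lies inside a patch. By Lemma 5, $u^1$ agrees there, up to $O(\bar\sigma^2\omega)$, with a plane wave $U$ satisfying $LU=\rho U$. By (2.3) and (2.7),
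$$\ell_t(\psi,o)=\rho^{t-1}p(o)\int\psi\cdot U+O(\omega a_t).$$
Hence $X(o,T)\lesssim a_T$. The same bound holds if the chart avoids all patches. The remaining centers form a proportion $O(\omega)$ of $\mathcal M$, and for them (2.5) and (2.7) give $X(o,T)\lesssim T^{m/2}a_T$. This proves (4.3).

Let $\mathcal O$ consist of the points within distance $R$ of a patch center at which $|\cos(q_mv_1)|\ge1/2$. There the last display gives $|\ell_T(\psi_0,o)|\gtrsim a_T$, because $B(q_m)>0$ and $\hat\varphi>0$ on $|\xi|=q_m$. ∎

**Proof of Theorem 2.** Under the hypotheses of (i), we have $\rho_0^t\tau\le a_t$.

*Upper bound in (i).* On $\Omega$, let $k_i$ be the least $k\ge0$ such that $X(x_i,t-k)\le c_0$. It exists because $X(x_i,1)=O(\omega)$.

If $k_i=0$, Proposition 4 and (2.1) show that the pairs involving $i$ contribute $O(N(X(x_i,t)+tr^2))$ to the sum defining $D_t$.

In general $|y_i^t-x_i|\le k_i+1$. So a pair with $k_i\ge k_j\ge1$ can contribute only if $|x_i-x_j|\le2k_i+3$, and it then contributes at most $1$. Therefore
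$$D_t\lesssim tr^2+\frac1n\sum_i\big(X(x_i,t)+k_i^m\big)\quad\text{on }\Omega.$$
By (4.3), $\mathbb P(\Omega,\ k_i>k)\lesssim\rho_0^{-2k}a_t^2$. Taking expectations, and using $D_t\le n$ outside $\Omega$, proves the upper bound.

*Lower bound in (i).* Take $T=t$. Once $\lambda$ is fixed and $a_T$ is small enough, (3.2) gives
$$|\langle\psi_0,u^T\rangle_o|\ge\frac{a_T}{2\lambda}\quad\text{on }\mathcal G_o.\tag{4.4}$$
Write $\nabla\varphi(w)=\varphi_1(w)w$ with $\varphi_1$ smooth, and put $v_i:=\pi_ox_i$. On $\mathcal G_o$, for points within distance $1$ of $o$,
$$|y_j^T-y_i^T|^2-|x_j-x_i|^2=2(v_j-v_i)\cdot(u_j^T-u_i^T)+O_\lambda\big(a_T(a_T+\omega)\big)+O(Tr^2).$$
Multiply by $N^{-2}\varphi(v_i)\varphi_1(v_j-v_i)$ and sum over $i,j$. By (2.3), the terms in $u_j^T$ give $2p(o)\langle\psi_0,u^T\rangle_o$, up to the same errors. The terms in $u_i^T$ are negligible because $\int\nabla\varphi=0$.

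All pairs involved are at distance less than $1$ in both clouds. By (4.4), their total contribution to the sum defining $D_T$ is at least $N^2(ca_T-CTr^2)$. Integrate over the centers $o\in\mathcal O$ for which $\mathcal G_o$ occurs. Each pair is counted for a set of centers of bounded measure, and $N^2/(nN)=r^m$. Taking expectations and using Lemma 6 with $\delta=1/2$ proves the lower bound.

*Proof of (ii).* Consider the energy
$$\mathcal H(y):=\frac1{nN}\sum_{i,j}\big(1-|y_i-y_j|^2\big)_+.$$
Let $w^s:=y^{s+1}-y^s$ and $\chi_{ij}:=\chi(y_j^s-y_i^s)$. Since $\sum_j\chi_{ij}(y_j^s-y_i^s)=w_i^s\sum_j\chi_{ij}$, expanding the squares gives
$$\begin{aligned}nN\big(\mathcal H(y^{s+1})-\mathcal H(y^s)\big)&\ge\sum_{i,j}\chi_{ij}\big(|y_i^s-y_j^s|^2-|y_i^{s+1}-y_j^{s+1}|^2\big)\\&=\sum_{i,j}\chi_{ij}|w_i^s+w_j^s|^2.\end{aligned}\tag{4.5}$$
In particular, $\mathcal H$ never decreases.

Given $\delta$, take $\lambda$ from Lemma 6 with $\delta/2$ in place of $\delta$. Choose $T$ so that $a_T$ is comparable to a constant, less than $\delta$, and small enough for (4.4). Then $T$ is of order $\log n$. By Markov's inequality, with probability at least $1-\delta$ the event $\mathcal G_o$ holds on at least half of $\mathcal O$.

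Fix such an $o$. By (3.1), $|\langle\psi_0,u^{T-k}\rangle_o|\le a_T/(4\lambda)$ for a constant $k$ depending on $\lambda$. The points $P_i^s$ move by only $O(\omega)$. Comparing with (4.4), we find $s\in[T-k,T-1]$ with $|\langle\psi_0,w^s\rangle_o|\ge c_\delta$.

Let $I$ be the set of indices in the support of $\psi_0\circ\pi_o$. These points are mutual neighbors at time $s$, and
$$\sum_{i,j\in I}|w_i^s+w_j^s|^2\ge2|I|\sum_{i\in I}|w_i^s|^2\gtrsim N^2\langle\psi_0,w^s\rangle_o^2.$$
Integrating over these centers and summing (4.5) over time gives $\mathcal H(y^T)-\mathcal H(y^0)\ge c_\delta$, after decreasing $c_\delta$.

On $\Omega$ we also have $\mathcal H(y^0)=\mathcal H(x)+O(\sigma/r)$. Hence, for every $t\ge T$,
$$2D_t\ge\mathcal H(y^t)-\mathcal H(x)\ge c_\delta/2.$$
For large $n$, every $t$ with $a_t\ge\delta$ satisfies $t\ge T$. This proves (ii).

*Proof of (iii).* The condition $t_*-t_n\to+\infty$ is equivalent to $a_{t_n}\to0$. If it holds, then $D_{t_n}\to0$ in probability by (i), or by Theorem 1 when $t_n<C\log\log n$. If it fails, (ii) applies along a subsequence. ∎

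## Appendix A. Constructing $\Phi_t$

We prove Lemma 1, in the original units. Let $\Phi$ range over a smooth finite-dimensional family of embeddings near the identity. The map
$$(r,v)\mapsto\frac{\Phi(\exp_x(rv))-\Phi(x)}r$$
extends smoothly to $r=0$, where it equals $d\Phi_xv$. By the implicit function theorem in polar coordinates, the averaging region in the variable $v$ is a smooth perturbation of a centered ellipsoid. The mean of $d\Phi_xv$ over that ellipsoid is zero. Therefore
$$\mathcal T\Phi=\Phi+r^2\,\mathcal Q(r,\Phi),$$
where $\mathcal Q$ is smooth in $r$, in $x$ and in the parameters of the family.

We construct by induction on $k$ the approximations
$$\Phi_t^{(k)}=\mathrm{id}+\sum_{j=2}^kr^j\phi_j(t,\cdot).$$
Here each $\phi_j$ is a polynomial in $t$ with smooth coefficients that vanishes at $t=0$, and we require
$$\mathcal T\Phi_t^{(k)}-\Phi_{t+1}^{(k)}=O\big(r^{k+1}(1+t)^{C_k}\big).$$
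For $k=1$ take the identity.

Given $\Phi^{(k)}$, regard the finitely many monomials $r^jt^l$ that occur in it as the parameters of a family. Taylor's theorem writes the residual as
$$r^{k+1}R_k(t,\cdot)+O\big(r^{k+2}(1+t)^{C}\big),$$
where $R_k$ is a polynomial in $t$ with smooth coefficients. Set $\phi_{k+1}(t,\cdot):=\sum_{0\le s<t}R_k(s,\cdot)$. Adding $r^{k+1}\phi_{k+1}$ cancels the leading residual, and it changes $r^2\mathcal Q$ only by $O(r^{k+3}(1+t)^C)$. This completes the induction.

The function $R_1$ does not depend on $t$, so $\phi_2$ is linear in $t$. Since $t\lesssim\log n$ and $r\le n^{-\beta}$, we get $\Phi^{(k)}_t-\mathrm{id}=O(tr^2)$ with all derivatives. For a sufficiently large fixed $k$, the residual is at most $r/n$. Take $\Phi_t:=\Phi_t^{(k)}$. ∎
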